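# Sharp rank bounds for the quasi-stationary distribution of nearly critical Galton–Watson processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far low-rank approximation can compress the quasi-stationary distribution of a subcritical Galton–Watson process whose mean offspring $m$ tends to $1$. We assume that the offspring generating functions converge, on a disc of radius larger than $1$, to a nondegenerate aperiodic critical one. We first find the asymptotic $\varepsilon$-rank of the $n\times n$ Cauchy matrix of Hautphenne and Massei, for every admissible radius, when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(n)$. The formula explains the superlinear decay of the singular values. It shows that a discretization which reproduces constants to accuracy $\varepsilon$ has $\varepsilon$-rank at least $(1-o(1))\log(1/\varepsilon)/(1-m)$. We then find the least order of a matrix-geometric sequence within $\ell^1$ distance $\varepsilon$ of the distribution itself, for $\varepsilon$ no smaller than a fixed power of $1-m$. This order is at most $(1+o(1))\log^2(1/\varepsilon)/(4\pi^2)$, and Poisson offspring with $1-m=\sqrt\varepsilon$ attains the bound.

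## 1. Introduction

A subcritical population dies out, but its size conditioned on survival settles to a limit law, the *quasi-stationary distribution* $(g_j)_{j\ge1}$. For a Galton–Watson (GW) process with offspring generating function $P$ and mean $m<1$, the function $G(z)=\sum_j g_jz^j$ is characterized by
$$G(0)=0,\qquad G(P(z))=mG(z)+1-m. \tag{1.1}$$

Hautphenne and Massei [8] solve (1.1) by discretizing Cauchy's formula on a circle of radius $r$, where $1<P(r)<r$. This gives an eigenvector problem for $A=K-mI_n$, with
$$K=\left(\frac{r\xi_h}{n\,(r\xi_h-P(r\xi_j))}\right)_{j,h=1}^n,\qquad \xi_j=e^{2\pi \mathrm i j/n}.$$
They replace $K$ by a matrix of rank $k$, which reduces the cost to $O(nk^2+k^3)$. Their estimates for the singular values of $K$ are upper bounds. They observe a superlinear decay that these bounds miss, and leave its analysis open [8, §3.5]. They also note that the rank grows as $m\to1$ [8, §3.7].

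In this paper we ask how small the rank can be, both for this matrix and for any matrix-geometric representation of the answer. Write
$$\delta=1-m,\qquad \ell=\log(1/\delta),\qquad L=\log(1/\varepsilon).$$
Under the analyticity and aperiodicity assumption of Section 1.1, we prove the following as $\delta\to0$.

* **The matrix** (Theorem 3.1). For $\varepsilon\to0$ and $L=o(n)$, we give a closed asymptotic formula for the number of singular values of $K$ above $\varepsilon$. This number grows like $\sqrt{nL}$ and then saturates. The least possible saturation value is $(1+o(1))L/\delta$.
* **The distribution** (Theorem 4.1). For $L=O(\ell)$, the least $N$ such that $(g_j)$ is within $\varepsilon$ in $\ell^1$ of a sequence $\mathbf u^\top M^{j-1}\mathbf v$, with $M$ of size $N\times N$, is
$$\frac{\ell}{\pi^2}\log_+\frac{|\alpha-1|}{\varepsilon}+o(\ell^2),\qquad \alpha=\frac{\log(1/m)}{\log P'(\psi)}.$$
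Here $\psi>1$ is the second fixed point of $P$.

For Poisson offspring with $\delta=\sqrt\varepsilon$, for instance, an accurate $K$ has rank at least of order $\varepsilon^{-1/2}L$. The distribution itself has order $(1+o(1))L^2/(4\pi^2)$. The corresponding lower bound applies to every method that outputs a polynomial, a rational generating function, or a phase-type law.

The strongest bound in [8] rests on the Zolotarev estimates of Beckermann and Townsend [4]. The constant $1/\pi^2$ appears in their upper bound for the Hilbert matrix. Superlinear decay caused by discrete nodes was studied by Beckermann and Gryson [3], whose work is suggested in [8] as a possible route. The saturated density in Section 3 follows that picture. For a fixed composition operator, the exponential rate of the singular values is known [10]. We take from that subject the use of Blaschke products for upper bounds and interpolation for lower bounds [15]. Here the two curves carrying the nodes approach each other, at an arbitrary speed relative to $n$.

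On the probabilistic side, Fahady, Quine and Vere-Jones [5] proved that the rescaled conditioned law becomes exponential as $m\to1$. The estimates of Peköz and Röllin [13] give the Wasserstein rate $O(\delta\ell)$. These are approximations by a single term. Rational approximation of a fixed analytic function has an extensive theory [1, 2, 12], from which we use Parfenov's idea of estimating products of singular values. We are not aware of an earlier determination of either of the two ranks above.

Section 2 describes $G$ near $z=1$. Section 3 treats the matrix and Section 4 the distribution. The proofs for Section 2 are collected in an appendix.

We write $\mathcal B(z,\rho)$ and $\mathcal D(z,\rho)$ for open and closed discs, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\operatorname{rank}_\varepsilon X=\#\{k:\sigma_k(X)>\varepsilon\}$. We set $\log_+x=\log\max(x,1)$.

### 1.1. Background

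The following is in force throughout.

**Assumption.** $P$ runs through a sequence of subcritical offspring generating functions. The sequence converges locally uniformly on $\mathcal B(0,R)$, for some $R>1$, to $P_*(z)=\sum p_j^*z^j$, where
$$P_*'(1)=1,\qquad b:=\tfrac12P_*''(1)>0,\qquad \gcd\{j:p_j^*>0\}=1 .$$

An example is $P(z)=e^{m(z-1)}$ with $m\to1$. The assumption gives $0<p_0^*<1$ and $|P_*|<1$ on $\mathcal D(0,1)\setminus\{1\}$.

We suppress the index of the sequence, and allow $n$, $r$ and $\varepsilon$ to depend on it. Estimates are asserted for all sufficiently late terms. The constants $c,C>0$ do not depend on the index, but may depend on parameters that have been declared fixed.

By Hurwitz's theorem, on a fixed small disc $U$ centred at $1$,
$$P(z)-z=(z-1)(z-\psi)\,q(z), \tag{1.2}$$
where $\psi\to1$ is real, and $q$ converges uniformly to the zero-free function $(P_*(z)-z)/(z-1)^2$. Put $\Delta=\psi-1$. Then
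$$m=1-\Delta q(1),\qquad P'(\psi)=1+\Delta q(\psi),$$
so $\Delta\sim\delta/b$. Expanding the two logarithms in the definition of $\alpha$ gives
$$\alpha=1+(\kappa+o(1))\,\delta,\qquad \kappa=1-\frac{2P_*'''(1)}{3P_*''(1)^2}. \tag{1.3}$$
The number $\kappa$ is the iterative residue of $P_*$ at $1$ [11]. We set $\nu=|\alpha-1|$, so that $\nu=O(\delta)$.

Let $H^2$ be the Hardy space of the disc. We use four classical results.

1. *Horn's inequality* [7]. For compact operators, $\prod_{k\le N}\sigma_k(XY)\le\prod_{k\le N}\sigma_k(X)\sigma_k(Y)$.
2. *Carleson's theorem* [6]. If a measure $\mu$ on $\mathcal B(0,1)$ satisfies $\mu(\mathcal B(\zeta,\rho))\le C_0\rho$ for all $|\zeta|=1$ and $\rho>0$, then $\int|f|^2d\mu\le CC_0\|f\|^2$ for $f\in H^2$.
3. *Littlewood's bound* [16]. For an analytic self-map $\phi$ of the disc, $\|f\circ\phi\|^2\le\frac{1+|\phi(0)|}{1-|\phi(0)|}\|f\|^2$.
4. *The theorems of Kronecker and of Adamyan, Arov and Krein* [1, 14]. A Hankel matrix $(x_{i+j+1})_{i,j\ge0}$ has rank at most $N$ exactly when $x_j=\mathbf u^\top M^{j-1}\mathbf v$ for some complex $N\times N$ matrix $M$ and vectors $\mathbf u,\mathbf v$. A compact Hankel operator $H$ is at distance $\sigma_{N+1}(H)$ from some Hankel operator of rank at most $N$.

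## 2. Properties of $G(z)$

Let $F=1-G$, so that $F\circ P=mF$ and $F(0)=1$. The function $F$ is analytic near $\mathcal D(0,1)$ [8, §2]. The functional equation continues it to the basin of attraction of $1$.

We use the coordinate $s$ defined by $z=(1+s)/(1-s)$, in which the exterior of the unit disc is the half-plane $\operatorname{Re}s>0$. For a small constant $c_0$ and $0<\theta\le1$, let
$$\Omega_\theta=\{s:\ \operatorname{Re}s\ge0,\ |s|\le c_0\theta^3,\ \text{and either } |\arg s|\ge\theta \text{ or } |s|\le\Delta/4\}.$$
The next result says that, up to a rational function of bounded degree, $F$ behaves near $1$ like a logarithm with coefficient $1-\alpha$.

**Proposition 2.1.** *Fix an integer $d\ge0$. There is a polynomial $\Theta$ of degree at most $d$, with the coefficients of $\Theta-1$ of size $O(\delta)$, such that*
$$E(z):=F(z)-\Theta(z)\frac{1-z}{\psi-z}$$
*has the following properties.*

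*(i) For each fixed $\rho\in(0,1)$, $E$ is analytic and $O(\delta)$ on a fixed neighbourhood of $\mathcal D(0,1)\setminus\mathcal B(1,\rho)$.*

*(ii) If $\Delta\le c_0\theta^3$, then $E$ is analytic on a neighbourhood of $\Omega_\theta$. On $\Omega_\theta$, uniformly in $\theta$,*
$$c\,\theta(|s|+\Delta)\le|\psi-z|\le C(|s|+\Delta)$$
*and, with $x=(|s|+\Delta)/\theta^3$ and the principal logarithm,*
$$E=\Theta(z)\Big(1-\frac{\Delta}{\psi-z}\Big)\Big[(1-\alpha)\log(\psi-z)+O(\nu^2\ell^2+\delta x^{d+1})\Big]. \tag{2.1}$$

In particular,
$$|E|\le C\theta^{-1}(\nu\ell+\delta x^{d+1})\qquad\text{on }\Omega_\theta. \tag{2.2}$$

## 3. Rank structure in the matrix $K$

For $r\in(1,\psi)$, put
$$\gamma_0=\log\frac r{P(r)},\qquad \tau=\frac{n\gamma_0}{L},\qquad 
\Phi(\tau)=\begin{cases}\frac2\pi\big(\arcsin\sqrt\tau+\sqrt{\tau(1-\tau)}\big),&\tau\le1,\\ 1,&\tau\ge1.\end{cases}$$

**Theorem 3.1.** *Let $\varepsilon\to0$ and $L=o(n)$. For every choice of $r\in(1,\psi)$,*
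$$\operatorname{rank}_\varepsilon K=(1+o(1))\,\frac{L}{2\sqrt{b\gamma_0}}\;\Phi(\tau).$$

By elementary integration, the main term equals $\sqrt{nL}\,\mathcal I(\tau)$, where
$$\mathcal I(\tau)=\frac1{2\pi}\int_{\mathbb R}\min\Big(1,\frac1{\tau+bu^2}\Big)\,du .$$
The function $\mathcal I$ is positive, continuous and decreasing on $[0,\infty)$, with $\mathcal I(0)=2/(\pi\sqrt b)$.

### 3.1. The configuration of the nodes

Let $w(t)=P(re^{\mathrm it})/r$ and $\gamma(t)=-\log|w(t)|$. Write $\xi_j=e^{\mathrm it_j}$ with $t_j\in(-\pi,\pi]$, and set $w_j=w(t_j)$ and $\gamma_j=\gamma(t_j)$ for $1\le j\le n$.

Identify a polynomial $f$ of degree less than $n$ with the vector $(f(\xi_h)/\sqrt n)_h$. This is an isometry for the $H^2$ norm. Since $K_{jh}=n^{-1}\sum_{p\ge0}w_j^p\xi_h^{-p}$, we have
$$(Kf)_j=\frac{f(w_j)}{\sqrt n\,(1-w_j^n)}. \tag{3.1}$$

We need the Green function of the disc and its local model:
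$$\mathscr G(w,w')=-\log\Big|\frac{w-w'}{1-\bar ww'}\Big|=\frac12\log\Big(1+\frac{(1-|w|^2)(1-|w'|^2)}{|w-w'|^2}\Big),$$
$$\omega(x)=\tfrac12\log(1+4/x^2),\qquad \int_{\mathbb R}\omega=2\pi .$$

**Lemma 3.2.**

*(i) On a fixed neighbourhood of $0$, $\gamma$ increases with $|t|$ and $\gamma(t)=\gamma_0+(b+o(1))t^2+O(t^4)$. On $[-\pi,\pi]$ we have $\gamma(t)\ge\gamma_0+c_1t^2$ for a constant $c_1>0$.*

*(ii) Fix $a\ge1$ and $\eta>0$, and then fix $t_*>0$ sufficiently small. For $|t|\le t_*$ and $0<|t'-t|\le a\gamma(t)$, both*
$$\frac{\gamma(t')}{\gamma(t)}\qquad\text{and}\qquad \frac{\mathscr G(w(t),w(t'))}{\omega((t'-t)/\gamma(t))}$$
*lie in $[1-\eta,1+\eta]$.*

*(iii) For $f\in H^2$, we have $n^{-1}\sum_{j:\,n\gamma_j\ge1}|f(w_j)|^2\le C\|f\|^2$.*

*Proof.* The function $\gamma$ is even, with uniformly bounded derivatives near $0$. Also $\gamma_0\to0$ and $\gamma''(0)\to2b$. Away from $0$, aperiodicity bounds $\gamma$ below. This proves (i).

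Near $0$ we have $\gamma'(t)=O(|t|)$ and $w'(t)=\mathrm i+O(|t|)+o(1)$. Moreover $1-|w|^2=2\gamma(1+O(\gamma))$. Part (ii) follows, because $\log(1+\lambda y)/\log(1+y)$ lies between $1$ and $\lambda$ for $\lambda,y>0$.

For (iii), consider a disc of radius $\rho$ centred on the unit circle. It contains a node with $n\gamma_j\ge1$ only if $\rho\ge c/n$. It contains at most $C(1+n\rho)$ nodes, by (i) and because $w$ is bi-Lipschitz near $0$. Carleson's theorem now applies. ∎

Let $\Pi_n$ be the orthogonal projection of $H^2$ onto the polynomials of degree less than $n$. The next lemma shows that oversampling has little effect.

**Lemma 3.3.** *Let $\mathcal Cf(\zeta)=f(P(r\zeta)/r)$ on $H^2$. If $n\gamma_0\ge1$, then $|\sigma_k(K)-\sigma_k(\mathcal C)|\le Ce^{-n\gamma_0/2}$ for all $k$, where $\sigma_k(K)=0$ for $k>n$.*

*Proof.* For $|\zeta|\le e^{\gamma_0/2}$ we have $|P(r\zeta)/r|\le e^{-\gamma_0/3}$. Littlewood's bound therefore shows that the Taylor coefficients $u_k$ of $\mathcal Cf$ satisfy
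$$\sum_k|u_k|^2e^{k\gamma_0}\le C\|f\|^2.$$
Let $Z_n$ denote reduction modulo $\zeta^n-1$. Summing over blocks of $n$ coefficients gives $\|Z_n\mathcal C-\mathcal C\|\le Ce^{-n\gamma_0/2}$. Also $\|\mathcal C(I-\Pi_n)\|\le Ce^{-n\gamma_0}$, since $|P(r\zeta)/r|\le e^{-\gamma_0}$ on the unit disc.

By (3.1), $K$ is $Z_n\mathcal C\Pi_n$ followed by a diagonal matrix $I+O(e^{-n\gamma_0})$. The claim follows. ∎

If $\tau\ge5$, replacing $n$ by $\lceil5L/\gamma_0\rceil$ thus moves each singular value by $o(\varepsilon)$. The formula in Theorem 3.1 is unaffected by this replacement. It is also asymptotically unaffected by replacing $\varepsilon$ with $2\varepsilon$ or $\varepsilon/2$. Passing to subsequences, we may therefore assume that $\tau\to\tau_0\in[0,5]$.

Set
$$\beta=\sqrt{L/n}\to0,\qquad \lambda(t)=\frac1{2\pi}\min\Big(n,\frac L{\gamma(t)}\Big).$$
By Lemma 3.2(i), locally uniformly in $u$,
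$$n\gamma(\beta u)/L\to\tau_0+bu^2, \tag{3.2}$$
and the left side is at least $c_1u^2$ for $|\beta u|\le\pi$. Dominated convergence gives $\int_{-\pi}^\pi\lambda\sim\sqrt{nL}\,\mathcal I(\tau_0)$. We show that this integral is the asymptotic rank.

### 3.2. An upper bound linked to rational approximation

Fix $\eta\in(0,1/10)$, and choose $a$ with $\int_{1/a<|x|<a}\omega\ge2\pi(1-\eta)$. Take $t_*$ as in Lemma 3.2(ii), small enough that $a\gamma(t)\le t_*$ for $|t|\le t_*$. The set
$$\mathcal J=\{t:\ |t|\le2t_*,\ n\gamma(t)\ge(1-\eta)L\}$$
consists of at most two intervals. Let $B$ be the Blaschke product with the following zeros:

* the nodes $w_j$ with $n\gamma_j<L$;
* the points $w(y_i)$, where the $y_i$ run through each component of $\mathcal J$ in steps of unit mass for the measure $(1+6\eta)L\,dt/(2\pi\gamma(t))$;
* the origin, with multiplicity $\lceil2L/(c_1t_*^2)\rceil$.

By (3.2), dominated convergence and $L=o(\sqrt{nL})$,
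$$\deg B\le\big(\mathcal I(\tau_0)+O(\sqrt\eta)+o(1)\big)\sqrt{nL},$$
where the constant in $O(\sqrt\eta)$ is independent of $\eta$.

We claim that $|B(w_j)|\le\varepsilon^{1+\eta}$ at every node. If $n\gamma_j<L$, then $B(w_j)=0$. If $|t_j|>t_*$, the zeros at the origin suffice.

For any other node, the interval $|t-t_j|\le a\gamma_j$ lies in $\mathcal J$. The gaps between the $y_i$ in this interval are at most
$$\frac{2\pi(1+\eta)\gamma_j}{(1+6\eta)L}=o(\gamma_j).$$
Since $\omega$ decreases in $|x|$, comparison with its integral gives
$$-\log|B(w_j)|\ge\frac{(1-\eta)^2(1+6\eta)}{1+\eta}\,L\ge(1+\eta)L .$$
This proves the claim.

Among polynomials of degree less than $n$, those of the form $f=Bf_1$ with $f_1\in H^2$ have codimension at most $\deg B$. For these, $\|f_1\|=\|f\|$. Only nodes with $n\gamma_j\ge L$ contribute to (3.1), and there $|1-w_j^n|\ge1/2$. Lemma 3.2(iii) gives
$$\|Kf\|\le C\varepsilon^{1+\eta}\|f\|\le\varepsilon\|f\|.$$
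Hence $\operatorname{rank}_\varepsilon K\le\deg B$. Letting $\eta\to0$ proves the upper bound in Theorem 3.1.

### 3.3. A lower bound linked to interpolation

Fix a small $\eta>0$, and let $\mathcal Z=\{t:\eta\beta\le|t|\le\beta/\eta\}$. On this set $\gamma\asymp L/n$.

Run through each component of $\mathcal Z$ in steps of unit mass for $(1-\eta)\lambda(t)\,dt$, and round each point down to one of the $t_j$. The steps are longer than $2\pi/n$, so the selected nodes are distinct. Let $\mathcal S$ be their index set. By (3.2),
$$|\mathcal S|=\big(\mathcal I(\tau_0)-O(\eta)+o(1)\big)\sqrt{nL},$$
with an implied constant independent of $\eta$. Any interval $Y$ contains at most $(1-\eta)\int_Y\lambda+O(1)$ selected points.

For $i\in\mathcal S$, put
$$\varrho_i=\exp\Big(-\sum_{k\in\mathcal S\setminus\{i\}}\mathscr G(w_i,w_k)\Big),\qquad L_i=\min(n\gamma_i,L)=2\pi\lambda(t_i)\gamma_i\asymp L .$$
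We first show that
$$\varrho_i\ge e^{-(1-\eta/2)L_i}. \tag{3.3}$$

Fix $a\ge1$. A term with $|t_k-t_i|>a\gamma_i$ is at most $C\gamma_i^2/(t_k-t_i)^2$. The $t_k$ are $2\pi/n$-separated, so these terms sum to at most $CL/a$, with $C$ independent of $a$.

For the remaining terms, Lemma 3.2(ii) holds with relative error $o(1)$, because $t_i\to0$ uniformly. Each of these terms is $O(\log L)$. Apply the counting bound to the superlevel intervals of $\omega((t-t_i)/\gamma_i)$, restricted to $|t-t_i|\le a\gamma_i$, and integrate over the levels up to $O(\log L)$. The sum of these terms is then at most
$$(1-\eta+o(1))L_i+O(\log L).$$
Taking $a$ large proves (3.3).

Now let
$$\mathsf k_i(z)=\frac{\sqrt{1-|w_i|^2}}{1-\bar w_iz},\qquad f=\sum_{i\in\mathcal S}c_i\mathsf k_i .$$
Since $1-|w_i|^2\le CL/n$, Lemma 3.2(iii) says that the Gram matrix of the $\mathsf k_i$ has norm at most $CL$.

Let $B$ now be the Blaschke product with zeros $w_i$, $i\in\mathcal S$, and put
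$$\phi_i(z)=B(z)\frac{\sqrt{1-|w_i|^2}}{z-w_i}.$$
On the unit circle $\phi_i=B\bar z\,\overline{\mathsf k_i}$, so the Gram matrix of the $\phi_i$ has the same norm. Moreover $\langle\phi_i,\mathsf k_j\rangle$ vanishes for $j\ne i$ and has modulus $\varrho_i$ for $j=i$. Therefore
$$\sum_i\varrho_i^2|c_i|^2=\sum_i|\langle f,\phi_i\rangle|^2\le CL\|f\|^2. \tag{3.4}$$

Truncating $f$ loses little. Indeed $(I-\Pi_n)f=z^n\sum_i c_i\bar w_i^n\mathsf k_i$, so (3.3) and (3.4) give
$$\|(I-\Pi_n)f\|^2\le CL\sum_ie^{-2n\gamma_i}|c_i|^2\le CL^2e^{-cL}\|f\|^2\le\tfrac12\|f\|^2 .$$

Finally, let $\mathbf x\in\mathbb C^n$ be supported on $\mathcal S$. By (3.1), $K^*\mathbf x=\Pi_nf$ for coefficients satisfying $|c_i|\ge c|x_i|/\sqrt L$. It follows that, for $\mathbf x\neq0$,
$$\|K^*\mathbf x\|\ge cL^{-1}\varepsilon^{1-\eta/2}\|\mathbf x\|>\varepsilon\|\mathbf x\|.$$
Thus $\operatorname{rank}_\varepsilon K\ge|\mathcal S|$. Letting $\eta\to0$ completes the proof of Theorem 3.1. ∎

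### 3.4. Consequences for the discretization

The exact composition operator fixes the constants. Asking the same of $K$, up to $\varepsilon$, already forces saturation.

**Corollary 3.4.** *Let $\varepsilon\to0$ and $\|K\mathbf 1-\mathbf 1\|_\infty\le\varepsilon$, where $\mathbf 1$ is the vector of ones. Then*
$$n\ge(4b-o(1))\frac L{\delta^2},\qquad \operatorname{rank}_\varepsilon K\ge(1-o(1))\frac L\delta .$$
*The second bound is attained when $r$ minimizes $P(r)-r$, as in [8].*

*Proof.* The last entry of $K\mathbf 1$ is $(1-e^{-n\gamma_0})^{-1}$, so $\tau\ge1$. In particular $L=o(n)$. By (1.2),
$$\gamma_0\sim b(r-1)(\psi-r)\le(1+o(1))\frac{\delta^2}{4b},$$
with asymptotic equality for the stated $r$. Apply Theorem 3.1. ∎

Since $\mathcal I$ decreases, this radius also minimizes the rank asymptotically before saturation. Far below saturation, the decay is Gaussian.

**Corollary 3.5.** *If $\sqrt n+n\delta=o(k)$ and $k=o(n)$, then for every $r\in(1,\psi)$,*
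$$\sigma_k(K)=\exp\Big(-(1+o(1))\frac{\pi^2b\,k^2}{4n}\Big).$$

*Proof.* For fixed $\eta\in(0,1)$, apply Theorem 3.1 with $L=(1\pm\eta)\pi^2bk^2/(4n)$. Then $\tau\to0$, and the two ranks are asymptotic to $\sqrt{1\pm\eta}\,k$. ∎

**Example 3.6.** The test with $m=0.942$ in [8, §3.6] has $P''(1)/2=2.136$ and $\gamma_0\approx3.8\cdot10^{-4}$. Its ranks come from a heuristic compression with a differently scaled tolerance, so this comparison is only an illustration. Fitting the single value $L\approx27$ to the last column gives the following.

| $n$ | $2^{14}$ | $2^{15}$ | $2^{16}$ | $2^{17}$ | $2^{18}$ |
|---|---|---|---|---|---|
| rank reported in [8] | 264 | 366 | 465 | 471 | 475 |
| Theorem 3.1, to the nearest 5 | 280 | 375 | 470 | 475 | 475 |

## 4. Rank structure in the quasi-stationary distribution

We now leave the discretization aside. Define
$$e_N=\inf\Big\{\sum_{j\ge1}|g_j-\mathbf u^\top M^{j-1}\mathbf v| :\ M\in\mathbb C^{N\times N},\ \mathbf u,\mathbf v\in\mathbb C^N\Big\},$$
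and let $N(\varepsilon)$ be the least $N\ge1$ with $e_N\le\varepsilon$. The competitors include all discrete phase-type laws with $N$ phases. They also include the Taylor coefficients of every rational function of degree at most $N$ that is analytic at $0$.

**Theorem 4.1.** *If $0<\varepsilon<1$ and $L=O(\ell)$, then*
$$N(\varepsilon)=\frac{\ell}{\pi^2}\log_+\frac{|\alpha-1|}{\varepsilon}+o(\ell^2). \tag{4.1}$$
*Moreover, uniformly for all $0<\varepsilon<1$,*
$$N(\varepsilon)\le1+\frac\ell3\log_+\frac{C\delta\ell^3}{\varepsilon}. \tag{4.2}$$

**Corollary 4.2.** *For every sequence $\varepsilon\to0$, we have $N(\varepsilon)\le(1+o(1))L^2/(4\pi^2)$. If $\kappa\ne0$ and $\delta=\varepsilon^{a+o(1)}$ with $0<a<1$, then*
$$N(\varepsilon)\sim\frac{a(1-a)}{\pi^2}\,L^2 .$$

*Proof.* Pass to a subsequence on which $\ell/L\to a\in[0,\infty]$. If $a=0$ or $a=\infty$, then (4.2) gives $N(\varepsilon)=o(L^2)$. Otherwise use (4.1) and (1.3). ∎

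**Example 4.3.** Poisson offspring has $\kappa=1/3$, so it attains the bound at $\delta=\sqrt\varepsilon$. Taking $\delta$ to be a higher power of $\varepsilon$ lowers the order again. Linear fractional offspring has $P'(\psi)=1/m$ and hence $\alpha=1$. This agrees with the fact that its quasi-stationary distribution is geometric.

### 4.1. Reduction to a Hankel operator

Let $H=(g_{i+j+1})_{i,j\ge0}$. In this section $\sigma_k$ stands for $\sigma_k(H)$. Note that $\sigma_1\le\sum_j g_j=1$.

**Lemma 4.4.** *We have $\sigma_{N+1}\le e_N\le4N\sigma_{N+1}+2\sum_{k>N}\sigma_k$.*

*Proof.* The norm of a Hankel operator is at most the $\ell^1$ norm of its sequence. Together with Kronecker's theorem, this gives the first inequality.

For the second, let $X$ be the difference between $H$ and its Adamyan–Arov–Krein approximant of rank at most $N$. Then $\sigma_k(X)\le\sigma_{N+1}$ and $\sigma_{k+N}(X)\le\sigma_k$ for all $k$. So the trace norm of $X$ is at most $2N\sigma_{N+1}+\sum_{k>N}\sigma_k$. The diagonal and the first superdiagonal of $X$ together list its whole sequence, and each has $\ell^1$ norm at most the trace norm. ∎

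Let $H_E$ be formed in the same way from the Taylor coefficients of the function $E$ in Proposition 2.1. The operator $H+H_E$ has rank at most $d+1$, so
$$\sigma_{k+d+1}\le\sigma_k(H_E),\qquad \sigma_{k+d+1}(H_E)\le\sigma_k. \tag{4.3}$$

Let $H^2_+$ be the Hardy space of $\operatorname{Re}s>0$, with $\|f\|^2=\int|f(\mathrm iy)|^2dy$. The map
$$(a_j)_{j\ge0}\longmapsto f(s)=\frac{\sum_j a_jz^{-j}}{\sqrt\pi\,(1+s)}$$
is unitary from the square-summable sequences onto $H_+^2$. By Cauchy's formula, it turns the bilinear form of $H_E$ into
$$\mathfrak h(f,\tilde f)=\frac1{\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}E\,f\tilde f\,ds. \tag{4.4}$$

### 4.2. Lower bounds for the singular values

**Proposition 4.5.** *Fix $S\ge1$ and suppose that $\nu\ge\delta^S$. Uniformly for $k\le S\ell^2$,*
$$\log\sigma_k\ge\log\nu-\pi^2k/\ell-o(\ell).$$

*Proof.* We fold the contour in (4.4) towards the positive axis, where the logarithm in (2.1) has a jump of constant sign. Fix $\eta\in(0,1/5)$ and $d\ge S/\eta$, and put $\theta=\ell^{-3}$. Let
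$$Y=[y_-,y_+]=[-(1-2\eta)\ell,\,-2\eta\ell],\qquad Y'=[-(1-\eta)\ell,\,-\eta\ell].$$

*Test functions.* Let $k\le2S\ell^2$. Consider the trigonometric polynomials $T$ with frequencies $2\pi j/|Y|$, $|j|\le k/2$. They form a space of dimension at least $k$, and their frequencies are bounded by $\Lambda=\pi k/|Y|=O(\ell)$. Normalize $\|T\|_{L^2(Y)}=1$, and set
$$\chi(y)=\exp\big(-e^{(y-y_+)/2}-e^{(y_--y)/2}\big),\qquad p=\chi T,\qquad f(s)=s^{-1/2}p(\log s).$$

For real $y$ and $|t|\le\pi/2$,
$$|\chi(y+\mathrm it)|+|\chi'(y+\mathrm it)|\le C\exp\big(-\tfrac12e^{(y-y_+)/2}-\tfrac12e^{(y_--y)/2}\big). \tag{4.5}$$
Also $\chi\ge e^{-2}$ on $Y$. Applying Parseval's identity on each period of $T$ gives
$$\|p\|_{L^2(Y)}\ge e^{-2},\qquad \|p(\cdot+\mathrm it)\|_{L^2(\mathbb R)}\le Ce^{\Lambda|t|},\qquad \|p'(\cdot+\mathrm it)\|_{L^2(\mathbb R)}\le C\ell e^{\Lambda|t|}. \tag{4.6}$$
In the closed half-plane, $f$ decays faster than any power at $0$ and at $\infty$. Hence $f\in H^2_+$, and $\|f\|^2\le Ce^{\pi\Lambda}$.

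Take $\tilde f(s)=\overline{f(\bar s)}$, which has the same norm. With $s=e^y$, we have $f\tilde f\,ds=Q(y)\,dy$, where $Q(y)=p(y)\overline{p(\bar y)}$. By (4.6),
$$\big\|Q(\cdot\pm\mathrm i\theta)-|p|^2\big\|_{L^1(\mathbb R)}=O(\ell\theta)=O(\ell^{-2}). \tag{4.7}$$

*Deformation.* In the variable $y$, the contour in (4.4) consists of the lines $\operatorname{Im}y=\pm\pi/2$, with opposite orientations. Move their parts over $Y'$ to $\operatorname{Im}y=\pm\theta$. The two rectangles swept out correspond to subsets of $\Omega_\theta$.

On the vertical sides and on the unmoved parts, $|E|\le C$ and $|T|\le\delta^{-C}$. There $\operatorname{Re}y$ is at distance at least $\eta\ell$ from $Y$. By (4.5), these pieces contribute $O(\exp(-\delta^{-\eta/3}))=o(\nu)$.

At $s=e^{y\pm\mathrm i\theta}$ with $y\in Y'$, we have
$$\psi-z=-2s\,(1+O(\delta^\eta)),\qquad \frac{\Delta}{\psi-z}=O(\delta^\eta),\qquad \delta x^{d+1}=o(\delta^S).$$
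So (2.1) gives, uniformly in $y$,
$$E=(1-\alpha)(y+\log2\mp\mathrm i\pi)+o(\nu).$$
By (4.7), the terms containing $y+\log 2$ cancel between the two lines up to $O(\nu/\ell)$. We obtain
$$\mathfrak h(f,\tilde f)=2\pi(\alpha-1)\int_{Y'}|p|^2\,dy+o(\nu),$$
uniformly in $T$.

Thus $|\mathfrak h(f,\tilde f)|\ge c\nu e^{-\pi\Lambda}\|f\|\|\tilde f\|$ on a space of dimension at least $k$. By the max–min principle,
$$\sigma_k(H_E)\ge c\,\nu\exp\Big(-\frac{\pi^2k}{(1-4\eta)\ell}\Big).$$
Apply (4.3) and let $\eta\to0$. ∎

### 4.3. Upper bounds for the singular values

**Proposition 4.6.**

*(i) For all $k\ge1$, $\sigma_{k+1}\le C\delta\ell^2e^{-4k/\ell}$.*

*(ii) Fix $S\ge1$, and put $\nu_S=\max(\nu,\delta^S)$. Uniformly for $N\le S\ell^2$,*
$$\sum_{k\le N}\log\sigma_k\le N\log\nu_S-\frac{\pi^2N^2}{2\ell}+o(\ell^3).$$

*Proof.* Fix $\theta\in(0,1/20]$, and let $s_1=c_0\theta^3$.

*The contour.* Deform the contour in (4.4) to a closed curve $\Gamma$ in $\operatorname{Re}s>0$ with the following parts:

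* the arc $|s|=\Delta/4$, $|\arg s|\le\theta$;
* the two segments $\arg s=\pm\theta$, $\Delta/4\le|s|\le s_1$;
* a fixed arc $\Gamma_\infty$. It leaves the points $s_1e^{\pm\mathrm i\theta}$ along $|s|=s_1$ towards the imaginary axis, and joins them along a circle $|z|=1+\rho'$, through $z=-(1+\rho')$.

For a small fixed $\rho'>0$, Proposition 2.1 justifies the deformation in the $z$-plane. We have $\int_\Gamma|ds|/\operatorname{Re}s\le C\ell$.

Let $J:H_+^2\to L^2(\Gamma,|E|\,|ds|)$ be the restriction map. The form $\mathfrak h$ factors through two copies of $J$ and a multiplier of modulus one. Horn's inequality gives, as in [12],
$$\prod_{k\le N}\sigma_k(H_E)\le\prod_{k\le N}\sigma_k(J)^2. \tag{4.8}$$
If $B$ is a Blaschke product of degree at most $k$, then $BH_+^2$ has codimension at most $k$. Since $|f(s)|^2\le\|f\|^2/(4\pi\operatorname{Re}s)$,
$$\sigma_{k+1}(J)^2\le C\ell\max_\Gamma|E|\,|B|^2. \tag{4.9}$$

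*The Blaschke products.* We claim that, for all sufficiently large $\lambda$ and all $k\ge0$, there is a Blaschke product $B_{k,\lambda}$ of degree at most $k$ with
$$|B_{k,\lambda}|\le Ce^{-(\pi^2/2-10\theta)k/\lambda}\quad\text{on }\ \Gamma_\infty\cup\{e^{-\lambda}\le|s|\le1,\ |\arg s|\le\theta\}. \tag{4.10}$$

A factor with zero $e^{y}$ has modulus $|\tanh((\log s-y)/2)|$, which increases with $|\arg s|$. The function
$$\omega_\theta(t)=-\log\Big|\tanh\frac{t+\mathrm i\theta}2\Big|=2\sum_{j\ge1\text{ odd}}\frac{e^{-j|t|}\cos j\theta}{j}$$
is positive, bounded and unimodal, with integral $\pi^2/2-\pi\theta$. Choose $a$ such that its integral over $[-a,a]$ exceeds $\pi^2/2-4\theta$.

Place $k'=\lfloor(1-\theta)k\rfloor$ zeros with equally spaced logarithms in $[-\lambda-a,a]$. On the sector in (4.10), comparison of a Riemann sum with its integral gives
$$-\log|B_{k,\lambda}|\ge\frac{(\pi^2/2-4\theta)k'}{\lambda+2a}-C.$$
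Place $\lfloor\theta k\rfloor$ further zeros at $s=1$. These give $|B_{k,\lambda}|\le Ce^{-ck}$ on the fixed compact set $\Gamma_\infty$. This proves (4.10).

Taking $\lambda=\log(4/\Delta)\sim\ell$, we get products $B_k$ with
$$|B_k|^2\le Ce^{-(\pi^2-22\theta)k/\ell}\qquad\text{on all of }\Gamma .$$

*Part (i).* Take $d=0$ and $\theta=1/20$. Proposition 2.1 gives $|E|\le C\delta\ell$ on $\Gamma$. Bound $\sigma_k(H_E)$ by the geometric mean of the first $k$ singular values. Then (4.8) and (4.9) give
$$\sigma_k(H_E)\le C\delta\ell^2e^{-(\pi^2/2-11\theta)(k-1)/\ell}.$$
Since $\pi^2/2-11\theta>4$, the claim follows from (4.3).

*Part (ii).* Take $d\ge S/\theta$. On $\Gamma\cap\{|s|\le\delta^\theta\}$, (2.2) gives $|E|\le C\nu_S\ell$. On the rest of $\Gamma$ we have $|E|\le C\delta\ell$. There (4.10), with $\lambda=\theta\ell$ and degree $k_0=\lceil S\theta\ell^2\rceil$, supplies a Blaschke product whose squared modulus is at most $\delta^S$. Multiplying it by $B_k$ in (4.9) gives
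$$\sigma_{k+k_0+1}(J)^2\le C\nu_S\ell^2e^{-(\pi^2-22\theta)k/\ell},\qquad k\ge0 .$$

All singular values of $J$ and $H$ are at most $1$. With $N'=\max(N-k_0-d-1,0)$, we deduce from (4.3) and (4.8) that
$$\sum_{k\le N}\log\sigma_k\le N'\log(C\nu_S\ell^2)-(\pi^2-22\theta)\frac{N'(N'-1)}{2\ell}.$$
The right side is at most
$$N\log\nu_S-\frac{\pi^2N^2}{2\ell}+C'S^2\theta\ell^3+o(\ell^3),$$
where $C'$ is absolute. Let $\theta\to0$. ∎

### 4.4. Proof of Theorem 4.1

Lemma 4.4 and Proposition 4.6(i) give
$$e_N\le C\delta\ell^2(N+\ell)e^{-4N/\ell}\le C\delta\ell^3e^{-3N/\ell}.$$
This proves (4.2).

For (4.1), fix $S\ge2$ with $L\le(S-1)\ell$. We treat separately the subsequences on which $\nu\ge\delta^S$ and $\nu<\delta^S$. Consider indices $N$ with $c\ell^2\le N\le S\ell^2$.

If $\nu<\delta^S$, Proposition 4.6(ii) and the geometric mean give
$$\sigma_N\le\delta^S\le\varepsilon\delta. \tag{4.11}$$

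If $\nu\ge\delta^S$, fix $\eta\in(0,1)$ and let $N'=\lfloor(1-\eta)N\rfloor$. Subtract the bounds of Proposition 4.5 for $k\le N'$ from Proposition 4.6(ii). By monotonicity of $\sigma_k$,
$$(N-N')\log\sigma_N\le(N-N')\log\nu-\frac{\pi^2(N^2-N'^2)}{2\ell}+o(\ell^3).$$
Divide by $N-N'$ and let $\eta\to0$. Together with Proposition 4.5, this gives
$$\log\sigma_N=\log\nu-\frac{\pi^2N}{\ell}+o(\ell). \tag{4.12}$$

Now put $N_0=\pi^{-2}\ell\log_+(\nu/\varepsilon)$, and fix a small $\eta>0$. For $N=\lceil N_0+\eta\ell^2\rceil$, either (4.11) or (4.12) gives $\sigma_N\le\varepsilon\delta^\eta$. In Lemma 4.4, use this estimate for indices up to $\ell^3$, and Proposition 4.6(i) beyond. Then
$$e_N\le C\ell^3\big(\varepsilon\delta^\eta+e^{-4\ell^2}\big)<\varepsilon .$$

Conversely, suppose $N_0\ge2\eta\ell^2$. Then $\nu>\varepsilon\ge\delta^S$. For $N=\lfloor N_0-\eta\ell^2\rfloor$, (4.12) gives $e_N\ge\sigma_{N+1}>\varepsilon$.

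In all cases $|N(\varepsilon)-N_0|\le2\eta\ell^2+1$ eventually. As $\eta$ is arbitrary, (4.1) follows. ∎

## 5. Conclusions

For nearly critical, analytic and aperiodic offspring laws, we have determined two ranks together with their leading constants. The Cauchy matrix of [8], once it reproduces constants to accuracy $\varepsilon$, has $\varepsilon$-rank at least $(1-o(1))\log(1/\varepsilon)/(1-m)$. No choice of radius or of global low-rank compression in the spectral norm improves on this. The distribution itself needs order at most $(1+o(1))\log^2(1/\varepsilon)/(4\pi^2)$, and that constant is optimal.

The first lower bound does not cover hierarchical matrix formats. The upper bounds of Section 4 are existence results, and the approximating sequences need not be nonnegative.

## 6. Appendix

We prove Proposition 2.1. The first step is an orbit estimate of the kind used for simultaneous linearization by Ueda and Kawahira (see [9]). We need its dependence on the opening angle explicitly.

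### 6.1. Orbits near the fixed points

**Lemma 6.1.** *There is $c_2>0$ with the following property. Let $0<\theta\le1$ and $z\ne\psi$ satisfy*
$$|\arg(\psi-z)|\le\pi-\theta,\qquad D:=|\psi-z|+\Delta\le c_2\theta^2.$$
*Then the orbit $z_0=z$, $z_{k+1}=P(z_k)$ converges to $1$. It stays in $U$, and in an open half-plane that has $\psi$ on its boundary and is disjoint from $[\psi,\infty)$. Moreover,*
$$\sup_k|z_k-1|\le\frac{CD}\theta,\qquad \sum_{k\ge0}|z_{k+1}-z_k|\le\frac{CD^2}{\theta^2|\psi-z|}.$$

*Proof.* From (1.2),
$$\frac{1-P(z)}{1-z}=1+(z-\psi)q(z),\qquad \frac{\psi-P(z)}{\psi-z}=1+(z-1)q(z). \tag{6.1}$$
Put
$$v_k=\frac1{\psi-z_k},\qquad \tilde q=\frac{q}{1+(z-1)q},\qquad \tilde b=\tilde q(\psi)\to b,\qquad a=1-\Delta\tilde b.$$
As long as $z_k\in U$,
$$v_{k+1}=v_k+(1-\Delta v_k)\tilde q(z_k)=av_k+\tilde b+O(\Delta+|v_k|^{-1}). \tag{6.2}$$

Let $\zeta=e^{-\mathrm i\arg(v_0)/2}$ and $X_k=\operatorname{Re}(\zeta v_k)$. Then $\operatorname{Re}\zeta\ge\theta/3$ and $X_0\ge\theta|v_0|/3$. We prove by induction that
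$$X_k\ge a^kX_0+(1-a^k)\frac{\theta}{6\Delta}. \tag{6.3}$$
If (6.3) holds at step $k$, then $|v_k|\ge\theta/(6D)$, so $\Delta+|v_k|^{-1}\le7D/\theta\le7c_2\theta$. For small $c_2$, this puts $z_k$ in $U$ and bounds the error in (6.2) by $\tilde b\theta/6$. Hence $X_{k+1}\ge aX_k+\tilde b\theta/6$, which is the induction step. This also proves the half-plane statement and the first bound.

Next, $1-\Delta v_{k+1}=(1-\Delta v_k)(1-\Delta\tilde q(z_k))$, and $\operatorname{Re}\tilde q\ge b/2$ on $U$. Therefore
$$|1-\Delta v_k|\le\frac{D}{|\psi-z|}\,e^{-c\Delta k},$$
and so $z_k\to1$.

By (1.2), $|z_{k+1}-z_k|\le C|1-\Delta v_k|/X_k^2$. By (6.3), $X_k\ge c\theta(|v_0|+k)$ for $k\le1/\Delta$, and $X_k\ge c\theta/\Delta$ for larger $k$. Hence $\sum_k e^{-c\Delta k}X_k^{-2}\le CD/\theta^2$, and the second bound follows. ∎

### 6.2. Proof of Proposition 2.1

Let
$$W(z)=(1-z)(\psi-z)^{-\alpha},$$
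$$\varphi(z)=\log\big(1+(z-\psi)q\big)-\alpha\log\big(1+(z-1)q\big)-\log m .$$
Along the orbits of Lemma 6.1, (6.1) gives $W(z_{k+1})=mW(z_k)e^{\varphi(z_k)}$. The principal branches agree because the orbit stays in one half-plane. Since $F\circ P=mF$, we get
$$F(z)=a_0W(z)\exp\sum_{k\ge0}\varphi(z_k),\qquad a_0=-F'(1)\Delta^\alpha>0. \tag{6.4}$$

On $U$ we have $\varphi=O(\delta)$. Also $\varphi(1)=0$, and $\varphi(\psi)=0$ by the definition of $\alpha$. By the maximum principle, $\varphi(z)/(P(z)-z)$ is analytic and $O(\delta)$ on $U$. The sum in (6.4) is therefore at most $C\delta$ times the length of the orbit.

*Away from $1$.* The iterates of $P_*$ converge to $1$ uniformly on $\mathcal D(0,1)$. They map the compact set $\mathcal D(0,1)\setminus\mathcal B(1,\rho)$ into the open unit disc. Hence a fixed iterate of $P$ maps a fixed neighbourhood $\mathcal N$ of that set into a fixed compact subset of $\mathcal B(0,1)\cap\mathcal B(1,c_2/2)$.

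On this compact subset $W=1+O(\delta)$, and Lemma 6.1 applies with $\theta=1$. By (6.4) and the functional equation, $F=a_0(1+O(\delta))$ on $\mathcal N$. Evaluating at $0$ gives
$$a_0=1+O(\delta),\qquad F=1+O(\delta)\ \text{ on }\mathcal N. \tag{6.5}$$

*The polynomial.* For $h(z)=(z-1)^j$,
$$\frac{h(P(z))-h(z)}{P(z)-z}=\sum_{i<j}(P(z)-1)^i(z-1)^{j-1-i}=(1+m+\dots+m^{j-1})(z-1)^{j-1}+O(|z-1|^j).$$
The leading coefficients are at least $1$. Solving a triangular system therefore gives a polynomial $h$ of degree at most $d$, with $h(1)=0$ and coefficients $O(\delta)$, such that on $U$
$$\varphi(z)=h(z)-h(P(z))+O\big(\delta\,|z-1|^d\,|P(z)-z|\big). \tag{6.6}$$
Let $\Theta$ be $a_0$ times the Taylor polynomial of degree $d$ of $e^h$ at $1$. By (6.5), the coefficients of $\Theta-1$ are $O(\delta)$. Part (i) also follows from (6.5), after shrinking $\mathcal N$ so that it stays away from $1$.

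*The sectors.* With $s_\psi=\Delta/(2+\Delta)$,
$$z-\psi=\frac{2(s-s_\psi)}{(1-s)(1-s_\psi)}.$$
On $\Omega_\theta$, this gives the stated bounds for $|\psi-z|$, as well as $|\arg(\psi-z)|\le\pi-\theta$.

If $c_0$ is small, Lemma 6.1 applies. So $\Omega_\theta$ corresponds to a subset of the open basin of attraction of $1$. Moreover, both $\sup_k|z_k-1|$ and the length of the orbit are $O(x)$. Summing (6.6) along the orbit gives
$$\sum_k\varphi(z_k)=h(z)+O(\delta x^{d+1}).$$
Hence (6.4) becomes
$$F(z)=\Theta(z)\,\frac{1-z}{\psi-z}\,(\psi-z)^{1-\alpha}\big(1+O(\delta x^{d+1})\big).$$
Finally, $\log(\psi-z)=O(\ell)$ on $\Omega_\theta$, and $\nu\ell\to0$. Expanding $(\psi-z)^{1-\alpha}$ gives (2.1). ∎

## References

[1] V. M. Adamyan, D. Z. Arov and M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, *Math. USSR Sb.* 15 (1971).

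[2] L. Baratchart, H. Stahl and M. Yattselev, $n$-th root optimal rational approximants to functions with polar singular set, arXiv:2405.16308.

[3] B. Beckermann and A. Gryson, Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method, *Constr. Approx.* 32 (2010).

[4] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).

[5] K. S. Fahady, M. P. Quine and D. Vere-Jones, Heavy traffic approximations for the Galton–Watson process, *Adv. Appl. Probab.* 3 (1971), 282–300.

[6] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[7] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, 1969.

[8] S. Hautphenne and S. Massei, A low-rank technique for computing the quasi-stationary distribution of subcritical Galton–Watson processes, *SIAM J. Matrix Anal. Appl.* 41 (2020), 29–57; arXiv:1901.10375.

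[9] T. Kawahira, A proof of simultaneous linearization with a polylog estimate, arXiv:math/0609165.

[10] D. Li, H. Queffélec and L. Rodríguez-Piazza, A spectral radius type formula for approximation numbers of composition operators, *J. Funct. Anal.* 267 (2014).

[11] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.

[12] O. G. Parfenov, Estimates of the singular numbers of the Carleson imbedding operator, *Math. USSR Sb.* 59 (1988).

[13] E. Peköz and A. Röllin, Exponential approximation for the nearly critical Galton–Watson process and occupation times of Markov chains, *Electron. J. Probab.* 16 (2011); arXiv:1008.3947.

[14] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[15] H. Queffélec and K. Seip, Decay rates for approximation numbers of composition operators, *J. Anal. Math.* 125 (2015).

[16] J. H. Shapiro, *Composition Operators and Classical Function Theory*, Springer, 1993.
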